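# A Convolution Proof of the Gap Formula for the Decomposed Normalized Maximum Likelihood Codelength

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the theorem of Wu, Sugawara and Yamanishi on the asymptotic gap between the *normalized maximum likelihood* (NML) codelength of a finite mixture and its *decomposed* version (DNML). The original proof applies Rissanen's expansion to the whole mixture and evaluates its Fisher information integral. Ours needs only the growth rate of each component's complexity, Stirling's formula and the identity $(1-t)^{-\alpha}(1-t)^{-\beta}=(1-t)^{-\alpha-\beta}$. It gives the full formula under weaker assumptions. We also show that the informal approximation stated with the formula for equal clusters is incorrect, and we correct it.

## CCS CONCEPTS

• **Mathematics of computing** → **Coding theory**; • **Computing methodologies** → **Latent variable models**

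## KEYWORDS

MDL; Finite mixture models; Parametric complexity; Convolution

## 1 INTRODUCTION

### 1.1 Motivation

We study two ways of encoding data $x^n$ together with cluster labels $z^n$. The NML code [10] normalizes the maximized likelihood once, over all pairs $(x^n,z^n)$. The DNML code [14] normalizes the labels and each cluster separately, which is much cheaper to compute. Theorem 2.1 of Wu, Sugawara and Yamanishi [14] justifies this substitution by determining the difference of the two codelengths up to $o(1)$.

Their proof rests on Rissanen's expansion [9] of the normalizer $C(m)$ of a regular model with $d$ parameters and Fisher information $I$:

$$\log C(m)=\frac d2\log\frac m{2\pi}+\log\int\sqrt{|I(\theta)|}\,d\theta+o(1).\tag{1}$$

They apply it to each component, to the labels, and to the joint model of data and labels. The last application carries the difficulty. The expansion is usually stated for compact subsets of the interior of the parameter space [2], and boundaries need separate arguments [12, 15]. In the joint model the mixing weights range over the closed simplex, on whose boundary some component parameters are not even identifiable.

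The purpose of this paper is to replace that step by a direct count.

### 1.2 Contribution of This Paper

1) *An elementary proof of the gap formula:* After rescaling, the NML normalizer is a convolution of sequences that grow like powers. One short lemma, proved below, evaluates such a convolution, and applying it twice gives the formula. The whole argument is in Section 2.2.

2) *Weaker assumptions:* From each component we need only the growth exponent of its normalizer. The original proof assumes more, namely (1). The clusters need not have linear size. Section 3 verifies the growth condition for standard components without citing (1).

3) *A correction for equal clusters:* The formula in [14] is followed by the unquantified approximation $\frac K2\log\frac K{2\pi e}$ for $K$ clusters of equal size. This has the wrong sign for large $K$. Section 2.3 gives a correct expression with an error bound.

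### 1.3 Related Work

The closest work is the proof in the appendix of [14], and our comparisons refer to it. We have not been able to consult its supplement or the journal version [16].

Grouping the terms of the mixture normalizer by cluster sizes is due to Kontkanen et al. [7]. Hirai and Yamanishi [4] do the same for Gaussian mixtures. The resulting convolution has been used for fast computation [6, 8]. Szpankowski [11] obtained its asymptotics in the multinomial case by singularity analysis of the tree function; see also [5]. Our Lemma 2.2 and its proof are classical in the theory of Cesàro summation [3, Chapter V]. What we add is the observation that these two old ingredients already give the gap formula for general components.

## 2 THE GAP BETWEEN NML AND DNML

### 2.1 Definition of the Two Codelengths

Logarithms are natural, $0^0=1$, and $f\sim g$ means $f/g\to1$. Sums over observations are integrals when the data are continuous.

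Fix the number $K$ of components. The complete variable model is

$$P(x^n,z^n;q,\theta)=\prod_{i=1}^n q_{z_i}\,p_{z_i}(x_i;\theta_{z_i}),$$

where the probability vector $q$ and the parameters $\theta_1,\dots,\theta_K$ vary independently. Let $n_k$ be the number of labels equal to $k$, and let $c_k=n_k/n$. The maximized likelihood is

$$\hat P(x^n,z^n)=\prod_k\Big\{c_k^{\,n_k}\sup_{\theta_k}\prod_{i:z_i=k}p_k(x_i;\theta_k)\Big\}.$$

The normalizers of the joint model, the labels and the $k$th component are

$$C(n)=\sum_{z^n}\sum_{x^n}\hat P(x^n,z^n),\qquad C_{\rm MN}(n,K)=\sum_{z^n}\prod_k c_k^{\,n_k},\qquad C_k(m)=\sum_{y^m}\sup_{\theta_k}\prod_{i=1}^m p_k(y_i;\theta_k).$$

Each equals $1$ at sample size $0$. The two codelengths are

$$\begin{aligned}\mathcal L_{\rm NML}&=-\log\hat P(x^n,z^n)+\log C(n),\\ \mathcal L_{\rm DNML}&=-\log\hat P(x^n,z^n)+\log C_{\rm MN}(n,K)+\sum_k\log C_k(n_k).\end{aligned}\tag{2}$$

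We take the normalizers to be finite, so that the codes exist. We assume the *growth condition*

$$C_k(m)\sim A_k\,m^{d_k/2}\quad(m\to\infty),\qquad A_k>0,\quad d_k\ge0.\tag{G}$$

This adds nothing to the assumptions of [14]. There (1) is taken to hold for each component, which gives (G) with $d_k$ equal to its number of parameters, written $K^k_{base}$ in [14]. Section 3.3 shows that the formula can fail if $d_k$ is merely a parameter count.

### 2.2 Proof of the Gap Formula

The following is formula (11) of [14, Theorem 2.1]. The hypothesis $n_k=\Theta(n)$ made there is a special case of ours.

**THEOREM 2.1.** *Assume* (G). *As $\min_k n_k\to\infty$, uniformly in the data,*

$$\begin{aligned}\mathcal L_{\rm NML}-\mathcal L_{\rm DNML}={}&-\log\Gamma\Big(\frac{\sum_k d_k+K}2\Big)+\log\Gamma\Big(\frac K2\Big)-\frac K2\log\pi\\&+\sum_k\Big\{\log\Gamma\Big(\frac{d_k+1}2\Big)-\frac{d_k}2\log c_k\Big\}+o(1).\end{aligned}\tag{3}$$

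For the proof, write $(f*g)(n)=\sum_{i=0}^n f(i)g(n-i)$ and $B(\alpha_1,\dots,\alpha_K)=\prod_k\Gamma(\alpha_k)\big/\Gamma(\sum_k\alpha_k)$.

**LEMMA 2.2.** *If $f_k(m)\sim a_k m^{\alpha_k-1}$ with $a_k,\alpha_k>0$, then*

$$(f_1*\dots*f_K)(n)\sim B(\alpha_1,\dots,\alpha_K)\,n^{K-1}\prod_k f_k(n).$$

*Proof:* The coefficients of $(1-t)^{-\alpha}$ are

$$b_\alpha(m)=\frac{\Gamma(m+\alpha)}{\Gamma(\alpha)\,m!}\sim\frac{m^{\alpha-1}}{\Gamma(\alpha)},$$

and multiplying the series gives $b_\alpha*b_\beta=b_{\alpha+\beta}$. Rescale each $f_k$ so that $f_k\sim b_{\alpha_k}$. The claim becomes $f_1*\dots*f_K\sim b_{\alpha_1+\dots+\alpha_K}$. By induction it suffices to treat two sequences $f\sim b_\alpha$ and $g\sim b_\beta$.

Given $\varepsilon>0$, choose $T$ so that $f(i)g(j)$ is within a factor $1\pm\varepsilon$ of $b_\alpha(i)b_\beta(j)$ for all $i,j\ge T$. In each of $(f*g)(n)$ and $(b_\alpha*b_\beta)(n)$ this leaves at most $2T$ terms. Each of them is $O(n^{\alpha-1}+n^{\beta-1})=o(n^{\alpha+\beta-1})$. Hence $|(f*g)(n)-b_{\alpha+\beta}(n)|\le(\varepsilon+o(1))\,b_{\alpha+\beta}(n)$. □

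*Proof of Theorem 2.1:* Summing over $x^n$ and grouping the label sequences by cluster sizes gives

$$C(n)=\sum_{m_1+\dots+m_K=n}\frac{n!}{m_1!\cdots m_K!}\prod_k\Big(\frac{m_k}n\Big)^{m_k}C_k(m_k).$$

With $w(m)=m^me^{-m}/m!\sim(2\pi m)^{-1/2}$, this says that $wC=(wC_1)*\dots*(wC_K)$. By (G), the lemma applies with $\alpha_k=(d_k+1)/2$, so

$$C(n)\sim B(\alpha_1,\dots,\alpha_K)\,\big(n\,w(n)\big)^{K-1}\prod_kC_k(n).\tag{4}$$

The same sum with every $C_k$ replaced by $1$ is $C_{\rm MN}(n,K)$, so

$$C_{\rm MN}(n,K)\sim B(\tfrac12,\dots,\tfrac12)\,\big(n\,w(n)\big)^{K-1}.\tag{5}$$

Divide (4) by (5). Since (G) gives $C_k(n)/C_k(n_k)\sim c_k^{-d_k/2}$, we obtain from (2)

$$e^{\mathcal L_{\rm NML}-\mathcal L_{\rm DNML}}=\frac{C(n)}{C_{\rm MN}(n,K)\prod_kC_k(n_k)}\sim\frac{B(\alpha_1,\dots,\alpha_K)}{B(\frac12,\dots,\frac12)}\prod_kc_k^{-d_k/2}.$$

Taking logarithms and using $\Gamma(\frac12)=\sqrt\pi$ gives (3). Each error depends only on $n$ or on a single $n_k$, so the convergence is uniform. □

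### 2.3 Equally Divided Data

Equation (12) of [14] asserts that the gap is approximately $\frac K2\log\frac K{2\pi e}$ when all $c_k=1/K$. The next statement gives its actual size.

**COROLLARY 2.3.** *If $c_k=1/K$ and $d_k=d$ for all $k$, the gap in* (3) *converges to*

$$-\frac K2\log\frac{e(d+1)}2+\frac12\log(d+1)+\rho,\qquad\text{where}\quad0<\rho<\frac K{6(d+1)}+\frac1{6K}.\tag{6}$$

*Proof:* Stirling's formula states that $\log\Gamma(s)=(s-\frac12)\log s-s+\frac12\log2\pi+\mu(s)$ for $s>0$, where $\mu$ is decreasing and $0<\mu(s)<1/(12s)$. Put $\alpha=(d+1)/2$. Substitution in (3) gives (6) with $\rho=K\mu(\alpha)+\mu(K/2)-\mu(K\alpha)$. □

For fixed $d\ge1$, expression (6) tends to $-\infty$ as $K$ grows, whereas $\frac K2\log\frac K{2\pi e}$ tends to $+\infty$. For $d=1$ and $K=20$, the limit in (3) is $-8.03$ and the asserted approximation is $+1.58$. That approximation is therefore inconsistent with the formula it accompanies.

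## 3 THE GROWTH CONDITION FOR CONCRETE MODELS

The proof of Theorem 2.1 is complete. We now check its hypothesis, which concerns one component at a time.

### 3.1 Naïve Bayes Models

This is the model on which [14] tests the theorem. Here the hypothesis follows from what we have already proved.

**THEOREM 3.1.** *A component with independent categorical attributes taking $L_1,\dots,L_D$ values satisfies* (G) *with $d_k=\sum_j(L_j-1)$.*

*Proof:* The maximized likelihood factors over the attributes, so $C_k(m)=\prod_jC_{\rm MN}(m,L_j)$. By (5), which does not use (G), the $j$th factor is asymptotic to a positive constant times $m^{(L_j-1)/2}$. □

### 3.2 Smooth Parametric Components

For regular families, (G) is well known [9, 12]. So that this need not be taken on trust, the Appendix proves it directly under standard smoothness conditions.

**THEOREM 3.2.** *Let $\Theta\subset\mathbb R^d$, $d\ge1$, be compact, with nonempty interior and a boundary of measure zero. Let $p_\theta$, for $\theta$ in an open set $U\supset\Theta$, be positive densities of distinct distributions. Suppose that on $U$:*

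- *$\log p_\theta(x)$ is $C^2$ in $\theta$, and its gradient and Hessian have norm at most $H(x)$, where $H\ge1$ and $\sup_{\theta\in U}E_\theta H^d<\infty$;*
- *$I(\theta)=-E_\theta\nabla^2\log p_\theta$ is positive definite.*

*Then the component $\{p_\theta:\theta\in\Theta\}$ satisfies* (G) *with $d_k=d$.*

This covers minimal exponential families, including Gaussians, when such a set $\Theta$ lies in the interior of the natural parameter space.

### 3.3 Other Components

Theorem 2.1 also applies where (1) is false. Take the uniform densities on $[0,\theta]$ with $1\le\theta\le e$. Splitting according to the largest observation gives

$$C_k(m)=1+\int_1^e t^{-m}\,m\,t^{m-1}\,dt=1+m.$$

Thus (G) holds with $d_k=2$, although there is only one parameter. For two such components and $c_1=c_2=\frac12$, the gap tends to $-\log2$. Inserting the parameter count in (3) would give $\log(2/\pi)$ instead. The assumption on the components that is implicit in [14] therefore cannot simply be dropped.

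## 4 DISCUSSION

The two proofs use the following ingredients.

| Quantity | Proof in [14] | Present proof |
|---|---|---|
| Joint normalizer $C(n)$ | Expansion (1) for the joint model, its Fisher determinant, and a Dirichlet integral | Lemma 2.2 |
| Label normalizer $C_{\rm MN}$ | Expansion (1) on the closed simplex | The same calculation with $C_k=1$ |
| Component normalizers $C_k$ | Expansion (1) | The exponent only |

The original argument is brief because the asymptotic evaluation of $C(n)$ is imported from (1). Section 2.2 carries out that evaluation in full, without a central limit theorem or any derivative of a likelihood. Empty and very small clusters, which correspond to the boundary of the simplex, appear only as the $2T$ end terms in Lemma 2.2.

## 5 CONCLUSION

The gap formula for DNML follows from writing two normalizers as convolutions and comparing them with binomial series. It holds whenever the component normalizers grow like powers and all cluster sizes tend to infinity. The number of components is fixed throughout, as in [14]. Letting it grow with $n$ would require a quantitative form of Lemma 2.2.

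## APPENDIX

### Proof of Theorem 3.2

This proof is not used in Section 2. It follows the familiar comparison with a Bayes mixture by Laplace's method [1, 12], together with Wald's consistency argument [13].

Let $\ell(t)=\prod_{i=1}^m p_t(y_i)$, and let $\hat\theta$ maximize $\ell$ on $\Theta$. Let $\Theta_m$ be the closed $m^{-1/2}$-neighborhood of $\Theta$. For large $m$ it lies in a fixed compact set $V\subset U$. Put

$$R_m=\frac{\ell(\hat\theta)}{m^{d/2}\int_{\Theta_m}\ell(t)\,dt}.$$

By Tonelli's theorem,

$$m^{-d/2}C_k(m)=\int_{\Theta_m}E_\theta R_m\,d\theta.\tag{7}$$

*A uniform bound.* Let $S=\sum_iH(y_i)\ge m$ and $g=\nabla\log\ell(\hat\theta)$. For $|h|\le S^{-1/2}$ we have $\hat\theta+h\in\Theta_m$, and Taylor's formula gives

$$\ell(\hat\theta+h)\ge\ell(\hat\theta)\,e^{g\cdot h-1/2}\ge e^{-1/2}\ell(\hat\theta)(1+g\cdot h).$$

The linear term integrates to zero over this ball. Hence $R_m\le\kappa\,(S/m)^{d/2}$, where $\kappa$ depends only on $d$. Jensen's inequality gives $E_\theta R_m^2\le\kappa^2E_\theta H^d$, which is bounded uniformly in $m$ and $\theta$.

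*A pointwise limit.* Sample from $p_\theta$ with $\theta$ interior to $\Theta$, and let $N\subset\Theta$ be an open ball about $\theta$. The following statements hold almost surely.

For each $t\ne\theta$, the strong law shows that $m^{-1}\log(\ell(t)/\ell(\theta))$ tends to minus the Kullback–Leibler divergence, which is negative. The gradient of this function is bounded by $S/m\to E_\theta H$. A finite cover of $V\setminus N$ then shows that $\sup_{V\setminus N}\ell/\ell(\theta)$ decays exponentially. Since $\ell(\hat\theta)\ge\ell(\theta)$, the region outside $N$ contributes $o(1)$ to $1/R_m$. Since $N$ is arbitrary, $\hat\theta\to\theta$, and so $g=0$ eventually.

Given a small $\varepsilon>0$, dominated convergence lets us choose $N$ so that

$$E_\theta\sup_{t\in N}\|\nabla^2\log p_t-\nabla^2\log p_\theta\|<\varepsilon.$$

By the strong law, $-m^{-1}\nabla^2\log\ell$ is eventually within $\varepsilon$ of $I(\theta)$ throughout $N$. For $t\in N$, Taylor's formula then places $\ell(t)/\ell(\hat\theta)$ between the two functions

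$$\exp\Big\{-\frac m2(t-\hat\theta)^{\top}\big(I(\theta)\pm\varepsilon\,\mathrm{Id}\big)(t-\hat\theta)\Big\}.$$

Integrating and letting $\varepsilon\to0$ gives $R_m\to(2\pi)^{-d/2}\sqrt{|I(\theta)|}$.

*Passing to the limit.* By the second-moment bound, $E_\theta R_m$ has the same limit and is uniformly bounded. The part of $\Theta_m$ outside the interior of $\Theta$ has measure tending to zero. Bounded convergence in (7) now gives

$$m^{-d/2}C_k(m)\to(2\pi)^{-d/2}\int_\Theta\sqrt{|I(\theta)|}\,d\theta\in(0,\infty).\qquad\square$$
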